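# An Exact Law for Latent Multi-Hop Reasoning: T Loops Are Worth T Times the Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Looped language models store no more facts than ordinary transformers of the same size, yet they compose facts much better. We prove an exact form of this observation. A causal transformer with $P$ bits of weights and $T$ loops is trained, by any method, on a random knowledge graph of $N$ bits. It must then answer $k$-hop questions that alternate between this graph and facts in the prompt. For softmax transformers of fixed depth whose width and Lipschitz constants are subpolynomial, the accuracy is at most

$$\Pr\Big[\max_j U_j\le P/N\ \text{ and }\ U_1+\dots+U_k\le TP/N\Big]+o(1),$$

where the $U_j$ are independent and uniform on $[0,1]$. The bound is unconditional and assumes nothing about how facts are encoded. It is sharp when $T=1$, when $P\le N$, and when $P/N$ is an integer. In particular, one layer looped $k$ times answers almost every question with $(1+o(1))N$ bits. A non-looped model of any fixed depth needs $(k-o(1))N$ bits to do so, and at equal size its accuracy is at most $1/k!+o(1)$. Chain-of-thought tokens enter the law in the same way as loops.

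## 1 Introduction

Zhu et al. [1] report that their Looped Language Models (LoopLMs) match standard transformers two to three times larger. Their controlled experiments separate two abilities. *Knowledge capacity*, the number of bits stored per parameter [2], is unchanged by looping. *Knowledge manipulation*, the ability to chain stored facts, improves sharply. They also construct a looped transformer that searches the union of a graph held in its weights and a graph given in context. As they note, this construction does not explain the gap: it places no limit on non-looped models.

There is an appealing explanation. A non-looped model passes each layer once, so a fact stored early is out of reach when a later hop needs it, and facts must be stored repeatedly. But this presumes that facts have locations. Training could spread each fact over all layers, precompute parts of chains, or use a code in which an early layer sends a hint that a later layer completes. Counting bits cannot exclude such schemes, because the whole task is described by one copy of the knowledge. This leaves the question:

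> **How many parameters is a loop worth, if the non-looped competitor may encode its knowledge in any way at all?**

We answer it exactly for a multi-hop task that combines a hidden graph with a context graph.

### Our Contribution

- **An accuracy law.** We bound $k$-hop accuracy by an explicit function of model size, loop count and the number of generated tokens (Theorem 1). The bound holds for every training rule.
- **A matching construction.** Storing facts cyclically across the layers approaches the bound, constants included (Theorem 2).
- **Capacity versus manipulation.** Loops do not affect optimal one-hop accuracy. For multi-hop questions, looping a model that just holds the knowledge $T$ times is worth exactly $T$ times its parameters, until accuracy saturates (Corollary 3).

To our knowledge, this is the first proof that a transformer with unrestricted encoding of facts needs room for several copies of them.

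## 2 Related Works

**Perspective 1: Where Facts Are Stored.** Biran et al. [3] and Wang et al. [4] trace two-hop failures to facts stored in the wrong layers, and Fu et al. [6] study how looping relieves this. Johnston, Sanz and Belrose [5] hypothesize, with experimental support, that two-hop reasoning forces each fact to be learned twice. The duplication idea is due to this line of work. The closest theorem is that of Ravfogel et al. [7], for questions without context. Their counting lower bound never exceeds one copy of the knowledge, while their key-value construction uses $k$ copies.

**Perspective 2: Depth and Expressivity.** Looped models can match deep ones on several reasoning problems [8]. Depth lower bounds for composition are known for query-independent attention [9], causal transformers [10], and frozen key-value caches [11]. These bounds count executed layers, so they do not separate a looped model from an untied model of the same depth. Our competitor may be deeper than the looped model by any constant factor. Telgarsky [12] shows a different benefit of iterating a small network, based on oscillations of a real function.

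**Techniques.** Our hop-by-hop induction is in the tradition of pointer chasing [13]. Using fresh randomness to defeat preprocessing resembles salting in cryptography [14]. We also use the low sensitivity of transformers, a known theme [15, 16], and derive the form we need from Boppana's theorem [17]. Our definition of the facts known to a group of layers uses an increment argument, as in weak regularity lemmas [18].

## 3 Multi-Hop Reasoning with LoopLM

Logarithms are in base two. Asymptotics are as $n\to\infty$ through powers of two. The number of hops $k$ and the number of generated tokens $C$ are fixed.

### 3.1 The Task

Let $V=\{0,\dots,n-1\}$ be the entities and $\mathcal R=V^3$ the relations. A *cell* is a pair in $V\times\mathcal R$. There are $Q=n^4$ cells.

**Definition 1 (Multi-hop QA with context).** Draw independently and uniformly a hidden graph $G:V\times\mathcal R\to V$, a context graph $c:V\to V$, and a question $q=(v_0,r_1,\dots,r_k)\in V\times\mathcal R^k$. For $j=1,\dots,k$, set

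$$a_j=\big(c(v_{j-1}),\,r_j\big),\qquad v_j=G(a_j).$$

The prompt is $c(0),\dots,c(n-1),r_1,\dots,r_k,\langle 0,v_0\rangle$. The correct answer is the token $\langle k,v_k\rangle$. The vocabulary has size $n^{O(1)}$ and includes all entities, relations and tagged entities $\langle j,v\rangle$ with $0\le j\le k$.

Each hop follows one context edge and one hidden edge. The hidden graph has

$$N=Q\log n$$

bits and reaches the model only through its weights.

### 3.2 Transformer Architecture

**Definition 2.** A transformer has weights $\theta\in\{0,1\}^P$, width $d$, $H$ heads and $m$ executed layers. Token $x_i$ is embedded as $h_i^0=\mathrm{emb}(i,x_i)\in[0,1]^d$. Layer $t$ computes

$$A_i^{t,\eta}=\sum_{i'\le i}\operatorname{softmax}_{i'}\!\Big(S_{t,\eta}(i,i',h_i^{t-1},h_{i'}^{t-1})\Big)\,h_{i'}^{t-1},\qquad h_i^t=F_t\big(h_i^{t-1},A_i^{t,1},\dots,A_i^{t,H}\big).$$

For $t<m$, the map $F_t$ takes values in $[0,1]^d$. The map $F_m$ returns logits, and the next token is sampled from their softmax at the last position.

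The scores $S_{t,\eta}$ do not depend on $\theta$. The map $F_t$ depends on $\theta$ only through the bits in a fixed set $J_t\subseteq[P]$. The embedding uses only bits in $J_m$. The model has **$T$ loops** if each bit belongs to at most $T$ of the sets $J_t$. It is **non-looped** if $T=1$.

A family of such models is **stable** if all scores and maps $F_t$ are $\Lambda$-Lipschitz in their vector arguments in the sup norm, where $\Lambda\ge1$ and

$$m^2\log(dH\Lambda\log n)=o(\log n).\tag{1}$$

Condition (1) allows every fixed depth with $d,H,\Lambda=n^{o(1)}$. It also allows depth $o(\sqrt{\log n/\log\log n})$ when $d,H,\Lambda$ are polylogarithmic. The internal form and size of $F_t$ are unrestricted.

A standard block with RMSNorm, rotary positions and bounded activations fits this format after rescaling. One folds the query and key projections into the preceding token-wise map, and the value and output projections into the following one. The LoopLM of [1] is then the case of an $L$-layer stack with $m=LT$.

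A *training rule* is any map $G\mapsto\theta(G)$, possibly randomized, with no limit on data or computation. The model generates $C$ tokens, so $C=1$ means no chain of thought. Its *accuracy* is the probability that the last generated token is correct.

## 4 Understanding Loops as Passes over Parametric Knowledge

### 4.1 The Accuracy Law

Let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$. Let $\Phi_k(x)=\Pr[\sum_jU_j\le x]$ be the Irwin–Hall distribution function, and define

$$\Psi_k(\rho,\tau)=\Pr\Big[\max_jU_j\le\rho,\ \sum_jU_j\le\tau\rho\Big]=\min\{1,\rho\}^k\;\Phi_k\big(\tau\max\{1,\rho\}\big).$$

**Theorem 1 (Accuracy law).** For every stable family with $P$ bits and $T$ loops, and every training rule,

$$\mathrm{Accuracy}\le\Psi_k(P/N,\;TC)+o(1).$$

**Theorem 2 (The law is attained).** Fix positive integers $T,D$ and a real $\rho>0$. Suppose that $\rho\le1$, or $\rho$ is an integer, or $TC=1$. There is a stable family that loops a stack of $\lfloor D\max\{1,\rho\}\rfloor$ layers $T$ times, with two heads, width $O(\log n)$ and constant-depth ReLU feed-forward networks, such that

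$$P\le(\rho+o(1))N,\qquad \mathrm{Accuracy}\ge\Psi_k(\rho,TC)-\frac{k+1}{D}-o(1).$$

If $\rho=D=1$ and $TC\ge k$, its accuracy is $1-o(1)$.

The proofs are in Appendices A and B. Since $D$ is arbitrary, $\Psi_k$ is the supremum of the limiting accuracies in all cases covered by Theorem 2. We call this the *optimal accuracy*. For $\rho=1$ and $C=1$ it takes the following values.

| Hops | $T=1$ | $T=2$ | $T=3$ | $T=4$ |
|---|---|---|---|---|
| $k=1$ | 1 | 1 | 1 | 1 |
| $k=2$ | 1/2 | 1 | 1 | 1 |
| $k=3$ | 1/6 | 5/6 | 1 | 1 |
| $k=4$ | 1/24 | 1/2 | 23/24 | 1 |

### 4.2 Capacity and Manipulation

**Corollary 3.** The following hold among stable families.

1. **Loops add no capacity.** With $(\rho+o(1))N$ bits, the optimal one-hop accuracy is $\min\{1,\rho\}$ for all $T$ and $C$.
2. **Loops, parameters and tokens are interchangeable.** For integer $\rho\ge1$, the optimal $k$-hop accuracy is $\Phi_k(\rho TC)$. If $C=1$ and $\rho T\le k$, a non-looped model needs $(\rho T-o(1))N$ bits to reach it.
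3. **Latent $k$-hop reasoning costs $k$ copies without loops.** Let $C=1$. One layer with $(1+o(1))N$ bits, looped $k$ times, has accuracy $1-o(1)$. A non-looped model needs $(k-o(1))N$ bits for this. With $(1+o(1))N$ bits, its accuracy is at most $1/k!+o(1)$.

*Proof.* We have $\Psi_1(\rho,\tau)=\min\{1,\rho\}$ for $\tau\ge1$, and $\Psi_k(\rho,1)=\Phi_k(\rho)$ for all $\rho$. The function $\Phi_k$ is continuous and strictly increasing on $[0,k]$, with $\Phi_k(1)=1/k!$ and $\Phi_k(k)=1$. Apply Theorems 1 and 2, using the construction with $\min\{1,\rho\}$ in part 1. ∎

### 4.3 Discussion: Why the Law Holds

Think of the weights as a stream that flows past the question. If facts repeat with period $N$, the wait for a random fact is uniform on $[0,N]$. The model succeeds when $k$ successive waits fit into a stream of length $TCP$. Theorem 1 says that no encoding shortens these waits.

The main obstacle is that information from earlier layers survives in the activations, including the cache of the entire context. The proof uses the two halves of the next cell $(y,r)$. The question tokens know $r$ but have not yet read $y$. The context tokens know $y$ but cannot see $r$. So everything the two sides have prepared fits into one record per relation and one per entity. Together these records are far smaller than the table of all pairs $(y,r)$, and the next fact must come from weights that are still ahead.

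**Scope.** The results are asymptotic and concern feed-forward blocks much wider than the residual stream. They make no numerical prediction for the models in [1], and they do not show that gradient descent finds the optimum.

The causal mask and the order of the prompt matter. If the context tokens could see the question, they could fetch all relevant facts in one pass. Our proof also needs the context edges and the stability condition. We do not settle purely parametric questions, the setting of [5], or sharpness for non-integer $\rho>1$ with $TC>1$.

## 5 Conclusion

On multi-hop questions over a hidden graph and a context graph, two quantities govern optimal accuracy. The number of stored bits, $P$, limits how many facts a model knows. The number of bits it passes over, $TCP$, limits how many it can chain. Looping multiplies the second and leaves the first fixed. This gives a precise form to the distinction between knowledge capacity and knowledge manipulation.

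## Appendix A: Proof of the Accuracy Law

"With high probability" means with probability $1-o(1)$. We write $c[u\leftarrow z]$ for the context obtained from $c$ by setting its value at $u$ to $z$.

### A.1 Reduction to a Discrete Model

Set $\xi=(5\Lambda^2)^{-m}/\log n$ and $M=\lceil\xi^{-2}\log^2n\rceil$. Modify the transformer in two ways.

First, round every state coordinate down to a multiple of $\xi$. A state then has $s=d\lceil\log(1+1/\xi)\rceil$ bits.

Second, replace each attention output by the average of $M$ selected states. Each selection takes the position that maximizes the score plus a standard Gumbel variable, with ties broken by position. The Gumbel variables are independent across layers, heads, selections and pairs of positions, and are reused in all $C$ forward passes. By the Gumbel-max identity, each selection on a fixed input is a sample from the softmax distribution.

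**Lemma 4.** The modification changes the accuracy by $o(1)$.

*Proof.* Fix $\theta$, the prompt, and a possible sequence of generated tokens. Given the previous layer, Hoeffding's inequality shows that a coordinate of a sampled average is within $\xi$ of its mean, except with probability $2e^{-2\log^2n}$. There are $n^{O(1)}$ choices of generated sequence, layer, head, position and coordinate. With high probability, all these estimates hold together.

Let $e_t$ be the largest sup-norm difference between the two models at layer $t$, so $e_0\le\xi$. Scores differ by at most $\Lambda e_{t-1}$, and $\|\operatorname{softmax}x-\operatorname{softmax}x'\|_1\le2\|x-x'\|_\infty$. Hence attention outputs differ by at most $3\Lambda e_{t-1}+\xi$, and

$$e_t\le\Lambda(3\Lambda e_{t-1}+\xi)+\xi.$$

By induction, $e_t\le(5\Lambda^2)^t\xi$. The logits therefore differ by at most $1/\log n$. Each next-token probability changes by a factor of at most $e^{2/\log n}$, and only $C$ tokens are generated. ∎

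By averaging, fix the Gumbel variables, the randomness for sampling tokens, and the randomness of training, without lowering the accuracy. From now on the model is deterministic.

**Steps and records.** Number the layers of all $C$ passes consecutively as *steps* $1,\dots,\bar m$, where $\bar m=Cm$, and extend $J_t$ periodically. Call the positions after the context the *suffix*. Define:

- $\Gamma(c)$, the *cache*, is the list of context states at layers $0,\dots,m-1$. By causality it depends only on $G$ and $c$.
- $\sigma_t$ consists of the suffix tokens so far and the inputs to the token-wise map at all suffix positions in step $t$.
- $\sigma_t^+$ consists of the suffix tokens and their states after step $t$. The last step of a pass includes sampling a token, appending it, and embedding the suffix afresh.

Put $\sigma_0=q$, let $\sigma_0^+$ be the question with its embeddings, and let $\sigma_{\bar m+1}=\sigma^+_{\bar m+1}$ be the final output token. We write $\sigma_t(c)$ when $G$ and $q$ are understood. By (1), $\sigma_t^+$ has $n^{o(1)}$ bits and $\Gamma(c)$ has $n^{1+o(1)}$ bits.

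Given $\theta$, the record $\sigma_t$ determines $\sigma_t^+$. For $1\le t\le\bar m$, only the bits in $J_t$ are needed. Attention uses no weights, so $\sigma_t^+$ and $\Gamma$ determine $\sigma_{t+1}$. Define the *window*

$$W(t',t)=\bigcup_{t'<\tau<t}J_\tau.$$

We obtain the following property.

> **Replay.** If $t'<t$, or $t'=t=\bar m+1$, then $\sigma_t$ can be computed from $\sigma_{t'}^+$, the cache, and $\theta|_{W(t',t)}$.

Let $\sigma=(\sigma_0,\dots,\sigma_{\bar m+1})$ and

$$\mathrm{Sens}(c,z)=\{u\in V:\ \sigma(c[u\leftarrow z])\ne\sigma(c)\}.$$

**Lemma 5 (Few positions matter).** There is $\kappa=n^{o(1)}$ such that, for every $G$ and $q$, we have $\mathbb E|\mathrm{Sens}(c,z)|\le\kappa$ for independent uniform $c$ and $z$.

*Proof.* We use Boppana's theorem [17]: if a Boolean function $f$ has an unbounded fan-in AND/OR/NOT circuit of size $Z\ge2$ and depth $\Delta$, then

$$\sum_u\Pr_x[f(x)\ne f(x\oplus e_u)]\le (O(\log Z))^{\Delta}.$$

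Fix contexts $c^0,c^1$. For $x\in\{0,1\}^V$, put $c^x(u)=c^{x_u}(u)$. Let $B=(HM+3)s+\log n$. We compute $\sigma(c^x)$ from $x$ by a circuit, as in [15].

A comparison of two perturbed scores depends on three states. The event that a given position is selected is an AND of comparisons. A bit of the selected state is an OR, over positions, of this event ANDed with the corresponding bit. Every comparison, average, embedding and token-wise map, including rounding and sampling, depends on $O(B)$ bits. Each of its output bits therefore has a DNF of size $2^{O(B)}$.

Thus each of the $O(mB)$ bits of $\sigma(c^x)$ has a circuit of depth $O(m)$ and size $2^{O(B)}$. Summing Boppana's bound over these bits gives $B^{O(m)}$. This is $n^{o(1)}$ by (1), since $\log B=O(m\log(dH\Lambda\log n))$.

Finally, take $c^0,c^1,x$ independent and uniform. For each $u$, the pair $(c^x,c^{x\oplus e_u})$ has the law of $(c,c[u\leftarrow z])$. ∎

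### A.2 Random Paths

Call $G$ *spread* if, for all $r$ and $v$, at most $\log n$ entities $y$ satisfy $G(y,r)=v$.

**Lemma 6.** With high probability $G$ is spread. For every spread $G$, the entities $v_0,\dots,v_{k-1}$ are distinct except with probability $O(\log n/n)$. The cells $a_1,\dots,a_k$ are then within total variation distance $O(\log n/n)$ of independent uniform cells.

*Proof.* A union bound shows that $G$ fails to be spread with probability at most $n^4/(\log n)!=o(1)$. Fix a spread $G$, and reveal $c$ and the relations along the path. If $v_0,\dots,v_{j-1}$ are distinct, then $c(v_{j-1})$ and $r_j$ are fresh and uniform. So $a_j$ is uniform, and $v_j$ repeats an earlier entity with probability at most $j\log n/n$. ∎

### A.3 Which Facts Does a Window Know?

We now assign a set of facts to any group of weights, however they are encoded. Put

$$\varepsilon=1/\log^2n,\qquad \ell=\lceil n^{3.5}\rceil,\qquad\lambda=\lceil\kappa\log n\rceil.$$

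An *$i$-guesser* for $W\subseteq[P]$ consists of two arbitrary functions. The first maps $G$ to an advice string $Y(G)$ of $i\ell$ bits. The second maps $(\theta(G)|_W,\,Y(G),\,a)$ to a list of at most $i\lambda$ entities. The guesser *hits* the cell $a$ if this list contains $G(a)$. The advice cannot depend on $a$.

**Lemma 7 (Known facts).** There are sets of cells $K_W(G)$, one for each $W\subseteq[P]$, and a number $\delta=o(1)$ with the following properties.

(a) For every $1$-guesser for $W$, and independent uniform $G$ and $a$,

$$\Pr[\text{the guesser hits }a\text{ and }a\notin K_W(G)]\le\varepsilon.$$

(b) Let $W_1,\dots,W_p\subseteq W$ with $p\le\bar m$. With probability at least $1-2^{-Q}$ over $G$,

$$\big|K_{W_1}(G)\cup\dots\cup K_{W_p}(G)\big|\le\big(|W|/N+\delta\big)\,Q.$$

*Proof.* **Choice of the sets.** Let $\pi_i$ be the largest hit probability of an $i$-guesser for $W$. Then $0=\pi_0\le\pi_1\le\dots\le1$, so some $i<1/\varepsilon$ satisfies $\pi_{i+1}-\pi_i\le\varepsilon$. Fix an optimal $i$-guesser and let $K_W(G)$ be the set of cells it hits.

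Combine it with any $1$-guesser by concatenating the advice and taking the union of the lists. The result is an $(i+1)$-guesser, which proves (a).

**Size of the sets.** We may assume $|W|\le N$. Combining the guessers for $W_1,\dots,W_p$ gives a guesser for $W$ whose hit set is the union in (b). For large $n$, it uses at most $Q$ advice bits and has lists of size at most $\lambda'=\bar m\lambda/\varepsilon=n^{o(1)}$.

The graph $G$ is determined by $\theta|_W$, the advice, the hit set, a list index for each hit cell, and the values of the other cells. There are at most $2^Q$ hit sets. So the fraction of graphs with at least $g$ hits is at most

$$2^{|W|+2Q}(\lambda'/n)^g.$$

This equals $2^{-Q}$ for $g=(|W|+3Q)/\log(n/\lambda')$. Since $N=Q\log n$, we have $g/Q\le|W|/N+o(1)$, uniformly over $|W|\le N$. ∎

**Arrival times.** Set $t_0=0$. Let $t_j$ be the least $t$ such that

$$t_{j-1}<t\le\bar m\quad\text{and}\quad a_j\in K_{W(t_{j-1},\,t+1)}(G),$$

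and let $t_j=\bar m+1$ if there is none. Thus $t_j$ is the first step at which the weights passed since the previous arrival know the next fact. It depends only on $G$ and $a_1,\dots,a_j$.

With high probability,

$$a_j\notin K_{W(t_{j-1},\,t_j)}(G).\tag{2}$$

If $t_j\ge t_{j-1}+2$, this follows from minimality. Otherwise the window is empty, and $\Pr[a_j\in K_\emptyset(G)]=o(1)$ by Lemmas 6 and 7(b).

### A.4 The Model Cannot Run Ahead of the Arrival Times

**Lemma 8.** Let $G,q,c,z$ be independent and uniform, and compute $v_j,t_j$ from $(G,q,c)$.

(a) For $0\le j<k$, with high probability $\sigma_{t_j}(c[v_j\leftarrow z])=\sigma_{t_j}(c)$.

(b) The probability that the output is correct and $t_k=\bar m+1$ is $o(1)$.

Part (a) says that when fact $j$ arrives, the suffix has not yet been affected by the context entry to which that fact points.

*Proof.* Part (a) holds for $j=0$, since $\sigma_0=q$. Let $1\le j\le k$ and assume (a) for $j-1$. We prove (a) for $j$ if $j<k$, and (b) if $j=k$.

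**Resampling the previous entry.** Draw $G$, $q$, a context $b$, and entities $y,z$, all independent and uniform. Put

$$w=v_{j-1}(b),\qquad t'=t_{j-1}(b),\qquad c=b[w\leftarrow y],\qquad v=G(y,r_j).$$

By Lemma 6, the entities $v_0(b),\dots,v_{j-1}(b)$ are distinct with high probability. On this event, $b$ and $c$ have the same first $j-1$ hops. For fixed $G,q$, the map $(b,y)\mapsto(c,b(w))$ is therefore an involution of this event.

Consequently, $(G,q,c,z)$ is within total variation distance $o(1)$ of uniform, and it suffices to prove the claims for this $c$. On the same event,

$$t_{j-1}(c)=t',\qquad a_j(c)=(y,r_j),\qquad v_j(c)=v.$$

The induction hypothesis for $(b,y)$ gives, with high probability,

$$\sigma_{t'}(c)=\sigma_{t'}(b).\tag{3}$$

**Resampling both entries.** We claim that also, with high probability,

$$\sigma_{t'}(c[v\leftarrow z])=\sigma_{t'}(b).\tag{4}$$

Let $b'=b[v\leftarrow z]$. Given a spread $G$ and given $q,b,z$, the entity $v$ takes each value with probability at most $\log n/n$. By Lemma 5, with high probability

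$$v\notin\mathrm{Sens}(b,z)\cup\{v_0(b),\dots,v_{j-1}(b)\}.$$

In that case $\sigma(b')=\sigma(b)$, $v_{j-1}(b')=w$, $t_{j-1}(b')=t'$, and $b'[w\leftarrow y]=c[v\leftarrow z]$.

On the other hand, given $G,q,y$, the position $v$ is fixed and $b'$ is uniform. Hence $(G,q,b',y)$ is uniform, and the induction hypothesis applies to $(b',y)$. It gives $\sigma_{t'}(b'[w\leftarrow y])=\sigma_{t'}(b')$ with high probability. This proves (4).

**Building a guesser.** Fix $\omega=(b,z,v_0,(r_i)_{i\ne j})$ and a possible value $(\tau',\tau)$ of $(t_{j-1}(c),t_j(c))$. The position $w$ is determined by $G$ and $\omega$. Let the advice $Y(G)$ contain:

- for each $r\in\mathcal R$, the record $\sigma^+_{\tau'}$ on context $b$ and the question with $r_j=r$;
- for each $y\in V$, the cache $\Gamma(b[w\leftarrow y])$ and the $n$ caches $\Gamma(b[w\leftarrow y][u\leftarrow z])$ for $u\in V$.

Its length is $n^3\cdot n^{o(1)}+n(n+1)\cdot n^{1+o(1)}$, which is at most $\ell$ for large $n$.

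On the cell $(y,r)$, start from the record stored for $r$. Replay up to $\sigma_\tau$ once with each of the $n+1$ caches stored for $y$. List those $u$ whose result differs from the result for $\Gamma(b[w\leftarrow y])$. If there are more than $\lambda$ of them, return the empty list. This is a $1$-guesser for $W(\tau',\tau)$.

**A failure of (a) produces a hit.** Suppose that (3) and (4) hold and that $(\tau',\tau)=(t',t_j(c))$. Consider the cell $(y,r_j)$. A replay with cache $\Gamma(\tilde c)$ returns the true value $\sigma_\tau(\tilde c)$ whenever $\sigma_{t'}(\tilde c)=\sigma_{t'}(b)$. This condition holds in three cases:

- for $\tilde c=c$, by (3);
- for $\tilde c=c[u\leftarrow z]$ with $u\notin\mathrm{Sens}(c,z)$, again by (3);
- for $\tilde c=c[v\leftarrow z]$, by (4).

The first two cases show that the untruncated list lies in $\mathrm{Sens}(c,z)$. By Lemma 5 and Markov's inequality, it has size at most $\lambda$ with high probability. The first and third show that it contains $v=G(y,r_j)$ whenever $\sigma_\tau(c[v\leftarrow z])\ne\sigma_\tau(c)$.

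Combine this with (2). Outside an event of probability $o(1)$, a failure of (a) implies that for some pair $(\tau',\tau)$, the guesser hits $(y,r_j)$ although $(y,r_j)\notin K_{W(\tau',\tau)}(G)$.

Given $\omega$, the graph $G$ and the cell $(y,r_j)$ are independent and uniform. Apply Lemma 7(a) to each fixed pair $(\tau',\tau)$ and take a union bound. The probability is at most $(\bar m+2)^2\varepsilon$, which is $o(1)$ by (1). This proves (a).

**The last hop.** For $j=k$, take $\tau=\bar m+1$ and use the same advice. Replay only with $\Gamma(b[w\leftarrow y])$, and list the entity named by the resulting output token, if any. Under (3), with $\tau'=t'$, this token is the true output. So a correct output is a hit. If also $t_k(c)=\bar m+1$, then by (2) the hit lies outside $K_{W(t',\bar m+1)}(G)$, except on an event of probability $o(1)$. Lemma 7(a) and a union bound over $\tau'$ prove (b). ∎

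### A.5 Adding Up the Waiting Times

*Proof of Theorem 1.* Put $\rho=P/N$. By Lemmas 4 and 8(b),

$$\mathrm{Accuracy}\le\Pr[t_k\le\bar m]+o(1).$$

By Lemmas 6 and 7(b), with high probability $G$ is spread and satisfies

$$\Big|\bigcup_{t'<\tau\le t}K_{W(t',\tau+1)}(G)\Big|\le\Big(\frac{|W(t',t+1)|}{N}+\delta\Big)Q\qquad\text{for all }0\le t'<t\le\bar m.\tag{5}$$

Fix such a $G$. At a further cost of $o(1)$, Lemma 6 lets us take $a_1,\dots,a_k$ independent and uniform. Define the waiting times

$$X_j=\begin{cases}|W(t_{j-1},t_j+1)|/N,&t_j\le\bar m,\\ \infty,&\text{otherwise.}\end{cases}$$

**Each wait dominates a uniform variable.** Condition on $a_1,\dots,a_{j-1}$ and fix $x\ge0$. Let $t$ be the largest step in $(t_{j-1},\bar m]$ with $|W(t_{j-1},t+1)|\le xN$. If there is none, then $X_j>x$. Otherwise $X_j\le x$ forces $t_j\le t$, so $a_j$ lies in the union in (5) with $t'=t_{j-1}$. In either case,

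$$\Pr[X_j\le x\mid a_1,\dots,a_{j-1}]\le x+\delta.$$

By successive quantile coupling, there are independent uniform variables $U_j$ such that $X_j\ge U_j':=\max\{U_j-\delta,0\}$ for all $j$.

**The waits must fit.** Suppose $t_k\le\bar m$. Each window is a subset of $[P]$, so $X_j\le\rho$. The step intervals $(t_{j-1},t_j]$ are disjoint, so

$$\sum_jX_j\le\frac1N\sum_{t=1}^{\bar m}|J_t|\le TC\rho.$$

The variables $U_j'$ then satisfy the same two constraints. Each $U_j'$ is within total variation distance $\delta$ of a uniform variable. Hence

$$\Pr[t_k\le\bar m]\le\Psi_k(\rho,TC)+k\delta.\qquad∎$$

## Appendix B: The Matching Construction

*Proof of Theorem 2.* Write a relation as $r=(r',r'')\in V^2\times V$. Choose $D$ disjoint subsets of $V^2$, each of size $\lfloor\min\{1,\rho\}n^2/D\rfloor$. Each subset $\mathcal S$ defines a *shard*, consisting of the relations with $r'\in\mathcal S$. Let $L=\lfloor D\max\{1,\rho\}\rfloor$. Layer $t$ of the stack stores shard $t\bmod D$.

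**One lookup.** Let $x$ be the bits of $r'$ and $x'$ the bits of $(y,r'')$. Write $G_\beta(\alpha,\alpha')$ for bit $\beta$ of $G(y,r)$ when $r'=\alpha$ and $(y,r'')=\alpha'$. Use the units

$$e_\alpha=\mathrm{ReLU}\big(1-2\|x-\alpha\|_1\big),\qquad \alpha\in\mathcal S,$$

$$o_{\alpha',\beta}=\mathrm{ReLU}\Big(\sum_{\alpha\in\mathcal S}G_\beta(\alpha,\alpha')\,e_\alpha-2\|x'-\alpha'\|_1\Big),\qquad \alpha'\in V^2,\ \ \beta\le\log n.$$

The $\ell_1$ distance to a fixed binary vector is affine on the unit cube, so these are two ordinary ReLU layers. On binary inputs, $\sum_\alpha e_\alpha$ indicates whether $r$ is in the shard. If it is, $\sum_{\alpha'}o_{\alpha',\beta}$ is bit $\beta$ of $G(y,r)$.

The table entries are at most $\min\{1,\rho\}N/D$ one-bit weights. All other weights take $n^2\,\mathrm{polylog}(n)$ bits.

At any point of the cube, at most one $e_\alpha$ is nonzero. For each $\beta$, at most one $o_{\alpha',\beta}$ is nonzero. The sums are therefore maxima, and the lookup is $O(\log n)$-Lipschitz.

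**Input format.** A state has an entity field, a relation field, and two pointer fields $p_1,p_2$. Entity and relation tokens put their binary codes in the corresponding fields, which never change. The token $\langle j,v\rangle$ has pointers $(v,n+j)$ in binary. Unused fields start at zero. Positions are numbered from zero, so position $v$ holds $c(v)$, and position $n+j$ holds $r_{j+1}$ for $j<k$.

**One attention step.** Head $\eta\in\{1,2\}$ gives position $i'$ the score

$$-10\log n\cdot\|p_\eta-\mathrm{bin}(i')\|_1.$$

This is a dot product of affine functions of the pointer and the position code. Suppose the last token has pointers $(v,n+j)$ with $j<k$. Each head then puts weight $1-O(n^{-9})$ on the indicated position. Applying $\mathrm{ReLU}(4x-1)-\mathrm{ReLU}(4x-2)$ coordinatewise recovers $c(v)$ and $r_{j+1}$ exactly.

**One feed-forward step.** If $j<k$ and $r_{j+1}$ is in the layer's shard, replace the pointers by

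$$\big(G(c(v),r_{j+1}),\ n+j+1\big).$$

Otherwise leave them unchanged. Apart from the lookup, this is a constant-depth Boolean circuit of polylogarithmic size. Implement it with ReLU units and clip the outputs to $[0,1]$. The pointers of earlier tokens do not affect the last token's update.

**Output.** The head gives $\langle j,v\rangle$ a logit equal to $-10\log n$ times the $\ell_1$ distance between its pointers and the current ones. All other tokens receive logit $-10\log n$. We use the minimal vocabulary, of size $O(n^3)$. With high probability, each pass therefore emits the current pair $\langle j,v\rangle$, and the next pass resumes from it.

The embedding and head take $n^3\,\mathrm{polylog}(n)=o(N)$ bits. In total, $P\le(\rho+o(1))N$. The depth is fixed and $d,\Lambda$ are polylogarithmic, so the family is stable.

**Accuracy.** By hypothesis, either $D$ divides $L$ or $TC=1$. So the $TCL$ executed layers visit the shards in cyclic order. All $k$ relations are stored with probability $\min\{1,\rho\}^k-o(1)$. Given this event, their shards are independent and uniform. The numbers of layers spent on successive hops are then independent and uniform on $\{1,\dots,D\}$. Hence

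$$\mathrm{Accuracy}\ge\min\{1,\rho\}^k\,\Pr\Big[\sum_j\lceil DU_j\rceil\le TCL\Big]-o(1).$$

We have $TCL\ge TCD\max\{1,\rho\}-1$. The probability on the right is therefore at least

$$\Phi_k\Big(TC\max\{1,\rho\}-\frac{k+1}{D}\Big).$$

The density of $\sum_jU_j$ is at most $1$, which gives the stated bound. If $\rho=D=1$, every executed layer completes a hop until the answer is reached, so $TC\ge k$ gives accuracy $1-o(1)$. ∎
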